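\documentclass[12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bY}{\mathbf{y}}

\begin{document}

\title{A simple decoder for non-adaptive threshold group testing with a gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
In threshold group testing, a set $S$ of at most $d$ defectives is hidden among $n$ items. A pool tests positive when it holds $u$ or more defectives and negative when it holds $\ell$ or fewer. For the $g=u-\ell-1$ values in between, either outcome may occur. Bui, Cheraghchi, and Echizen gave an error-tolerant non-adaptive design with $h$ tests and three decoders that trade accuracy for speed. The fastest takes time $O\big(hu\binom nu\big)$, and the most accurate has at most $g$ false positives and $g$ false negatives.

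We give a short, self-contained proof that one decoder has both properties, with the same bound on $h$. We assume $n\ge 2(d+u)$, which is weaker than their condition on $n$, and $|S|\ge u$, which their proof also uses. The decoder starts from each set of fewer than $u$ items and makes one pass through the population. The pass is reversible, and running it backwards from $S$ shows that one of the starting sets leads exactly to $S$.
\end{abstract}

\section{Introduction}

Group testing, which goes back to Dorfman~\cite{dorfman}, locates a few defective items in a large population by testing pools of items. In the classical model, one defective is enough to make a pool positive. Damaschke~\cite{damaschke} replaced this rule with two thresholds $\ell<u$. A pool with $u$ or more defectives is positive, a pool with $\ell$ or fewer is negative, and nothing is promised about the other pools. The resulting problem is \emph{threshold group testing} (TGT) with \emph{gap} $g=u-\ell-1$.

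We consider non-adaptive designs in the ``for all'' model. The pools are fixed in advance and must work for every allowed defective set, every choice of outcomes in the gap, and every placement of a bounded number of errors. A scheme is judged by its number of tests, its decoding time, and its accuracy.

Damaschke showed that testing all $u$-subsets determines the defectives up to $g$ false positives and $g$ false negatives, and that better accuracy cannot be guaranteed in general. Chen and Fu~\cite{chenfu} reached this accuracy in the presence of errors by using disjunct matrices, whose size had been bounded by Chen, Fu, and Hwang~\cite{cfh}. For constant $u$, Cheraghchi~\cite{cheraghchi} obtained designs with $O(d^{g+2}\ln(n/d))$ tests, leaving decoding aside. Bui, Cheraghchi, and Echizen~\cite{bce} improved the dependence of the bound in~\cite{cfh} on the number of errors. They also corrected the running time of Chen and Fu's decoder and proposed two faster but less accurate decoders. The later algorithms in~\cite{bcv,coja} concern the case $g=0$.

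\subsection{Contributions}

The main result of~\cite{bce} consists of three decoding guarantees, Theorems~6, 7, and~8 there, which share one test design. We prove a single statement, Theorem~\ref{thm:main}, that contains all three. For $n\ge2(d+u)$ and $u\le|S|\le d$, it gives the accuracy of their most accurate decoder in the time of their fastest one.

The condition $|S|\ge u$ is not listed in the theorems of~\cite{bce}, but it is invoked in the correctness proof in~\cite[Section~V-B]{bce}, and we read those theorems with it. Our theorem also covers $|S|\le g$. For the remaining sizes, $g<|S|<u$, the Appendix shows that no scheme can have this accuracy.

The proof rests on \emph{toggles}, which insert or delete one item whenever the result stays in a given family of sets. Toggles were introduced for order ideals by Cameron and Fon-Der-Flaass~\cite{cf} and for arbitrary families by Striker~\cite{striker}. In a family closed under taking subsets, toggling every item once is a bijection that sends each set to a set disjoint from it. The existence of a bijection with this property is classical~\cite{ehs,berge} (see also~\cite{fk}), and we claim no novelty for it. Our contribution is to use it as a decoder.

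Two other connections should be credited. Our list of candidates was suggested by unrolling the inductive proof of the Sauer--Shelah lemma~\cite{sauer,shelah}. A closely related task, splitting a hypergraph into a complete part and an empty part, was studied by Sloan and Tur\'an~\cite{st}. None of the cited results is needed in our proofs.

\subsection{Comparison}

Table~\ref{tab} sets Theorem~\ref{thm:main} beside the three guarantees of~\cite{bce}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|c|}
\hline
Scheme & $n$ at least & $|S'\setminus S|$ & $|S\setminus S'|$ & Decoding time\\
\hline
\cite[Theorem 6]{bce} & $(d+u)^2/u$ & $\le g$ & $\le g$ & $O\big(hu\big(\binom nu+r(n)\big)\big)$\\
\hline
\cite[Theorem 7]{bce} & $\mathrm{e}^2(d+u)^2/u$ & $\le w$ & $\le g$ & $O\big(hu\binom nu\big)$\\
\hline
\cite[Theorem 8]{bce} & $\max\{\mathrm{e}^2(d+u)^2/u,\ w+d\}$ & $\le g$ & $\le 2g$ & $O\big(hu\big(\binom nu+r(w+d)\big)\big)$\\
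\hline
\textbf{Theorem~\ref{thm:main}} & $2(d+u)$ & $\le g$ & $\le g$ & $O\big(hu\binom nu\big)$\\
\hline
\end{tabular}
\caption{Guarantees on the output $S'$ when $u\le |S|\le d$. The number of tests $h$ obeys~\eqref{eq:order}, $w=(\lfloor |S|/(\ell+1)\rfloor+u-1)g$, and $r(m)=(d-u)\binom{m-u}{g+1}\binom{d-1}{g}\binom du$.}
\label{tab}
\end{table}

\subsubsection{Number of tests}
We use the random matrix of~\cite{bce} and obtain the same bound. Only the calculation is shorter. One exponential moment replaces the implicit Chernoff parameter, the quadratic equation that defines it, and the estimate of its root.

\subsubsection{Decoding time}
Since $u\le d$, we have $(d+u)^2/u\ge2(d+u)$. Also $w\ge g$ when $|S|\ge u$. The last row of Table~\ref{tab} therefore implies each of the other rows.

\section{Preliminaries}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and use $\triangle$ for symmetric difference. Throughout, $0\le\ell<u\le d$ and $z\ge1$ are integers, and
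\begin{gather*}
g=u-\ell-1,\qquad k=d-\ell+u,\qquad e=\left\lfloor\frac{z-1}{2}\right\rfloor,\\
\alpha=k\ln\frac{\mathrm{e}n}{k}+u\ln\frac{\mathrm{e}k}{u},\qquad
q=\left(\frac uk\right)^{u}\left(\frac{d-\ell}{k}\right)^{d-\ell}.
\end{gather*}
The upright $\mathrm{e}$ is the base of the natural logarithm. Reading a matrix entry or updating a counter takes unit time. All constants in $O(\cdot)$ are absolute.

\subsection{Problem definition}

Let $S\subseteq[n]$ be the defective set, with $|S|\le d$. A design is a binary $h\times n$ matrix $\cM$, whose $i$th row is the indicator vector of a pool $P_i\subseteq[n]$. The decoder receives $\cM$ and a vector $\bY\in\{0,1\}^h$. We call $P_i$ \emph{negative} if $y_i=0$, so this word always refers to the reported outcome.

Outcome $i$ is \emph{erroneous} if $y_i=0$ although $|P_i\cap S|\ge u$, or if $y_i=1$ although $|P_i\cap S|\le\ell$. We assume that at most $e$ outcomes are erroneous. The decoder returns a set $S'$. The items of $S'\setminus S$ are its false positives, and those of $S\setminus S'$ are its false negatives.

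\subsection{Disjunct matrices}

We use the following standard generalization~\cite{sw} of the superimposed codes of Kautz and Singleton~\cite{ks}.

\begin{definition}
Let $a+b\le n$. A binary matrix with $n$ columns is $(n,a,b;z]$-disjunct if, whenever $X,Y\subseteq[n]$ are disjoint with $|X|=b$ and $|Y|=a$, at least $z$ of its pools contain $X$ and avoid $Y$.
\end{definition}

\section{Review of the earlier decoders}

This section serves only to compare the proofs. The decoders in~\cite{chenfu,bce} begin by building a hypergraph whose edges are the $u$-sets lying in at most $e$ negative pools. Chen and Fu then enlarge a complete subhypergraph by repeatedly exchanging $g$ of its vertices for $g+1$ new ones. The search for these exchanges accounts for the term $r(n)$ in Table~\ref{tab}.

Theorem~7 of~\cite{bce} avoids that search by taking a union of edges in two greedy phases. Its proof bounds the length of each phase and the false positives that accumulate. A chain of inequalities in $n,d,\ell,u$ then shows that the phases cost no more than building the hypergraph. Theorem~8 of~\cite{bce} runs the exchange search inside the resulting union.

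Our decoder has no hypergraph, exchange search, or phases, and its running time is bounded by a geometric series. What we keep from this line of work is Chen and Fu's count of negative pools~\cite[Lemma~4.1]{chenfu}. Lemma~\ref{lem:adm} below adapts their argument to sets with $u$ or more items.

\section{Upper bound on the number of tests for disjunct matrices}

\begin{theorem}
\label{thm:matrix}
If $n\ge2k$, then there is an $(n,d-\ell,u;z]$-disjunct matrix whose number of rows is
\begin{equation}
h=\left\lceil\frac{2(\alpha+z)}{q}\right\rceil
=O\left(\left(1+\frac z\alpha\right)\left(\frac ku\right)^{u}\left(\frac{k}{d-\ell}\right)^{d-\ell}k\ln\frac nk\right).
\label{eq:order}
\end{equation}
\end{theorem}

\begin{proof}
Let the entries be independent, each equal to $1$ with probability $u/k$. Fix disjoint sets $X,Y$ of sizes $u$ and $d-\ell$. The number $N$ of pools that contain $X$ and avoid $Y$ is binomial with parameters $h$ and $q$. By Markov's inequality,
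\[
\Pr[N<z]\le 2^z\,\mathbb{E}\big[2^{-N}\big]=2^z\left(1-\frac q2\right)^h<\exp\left(z-\frac{qh}{2}\right)\le\exp(-\alpha).
\]
There are $\binom nk\binom ku\le\exp(\alpha)$ pairs $(X,Y)$, so with positive probability none of them has $N<z$. The asymptotic form follows from $\alpha\le 2k+k\ln(n/k)\le4k\ln(n/k)$, where we used $\ln(\mathrm{e}k/u)\le k/u$ and $n\ge2k$.
\end{proof}

\textbf{Discussion of constants:} The right side of~\eqref{eq:order} is the bound stated in Theorems~6--8 of~\cite{bce}. Our $h$ is also below the explicit bound $(3\alpha+4z)/q$ that ends the proof of Theorem~4 there. The decoder below accepts any $(n,d-\ell,u;z]$-disjunct matrix, so any sharper count of rows carries over to it.

\section{A non-adaptive algorithm for threshold group testing with a gap}

\subsection{Main idea}

Call a set $W\subseteq[n]$ \emph{admissible} if at most $e$ negative pools $P_i$ satisfy $|P_i\cap W|\ge u$. Three facts are immediate:
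\begin{itemize}
\item Every subset of an admissible set is admissible.
\item Every set with fewer than $u$ items is admissible. We call these sets \emph{seeds}.
\item The set $S$ is admissible, since a negative pool with $u$ or more defectives is an error.
\end{itemize}

For $j\in[n]$, define the \emph{toggle} $\tau_j$ on admissible sets by
\[
\tau_j(W)=
\begin{cases}
W\triangle\{j\}&\text{if } W\triangle\{j\}\text{ is admissible},\\
W&\text{otherwise.}
\end{cases}
\]
A toggle either fixes a set or swaps it with another admissible set, so $\tau_j(\tau_j(W))=W$. A \emph{sweep} applies $\tau_1,\tau_2,\dots,\tau_n$ in this order. The decoder sweeps every seed and keeps a largest result.

\subsection{Proposed algorithm}

\begin{algorithm}[ht]
\caption{Decoding by sweeps}
\label{alg}
\textbf{Input:} An $(n,d-\ell,u;z]$-disjunct matrix $\cM$ and its outcomes $\bY$.\\
\textbf{Output:} An estimate $S'$ of the defective set.
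\begin{algorithmic}[1]
\State For every $Z\subseteq[n]$ with $|Z|<u$, compute $\tau_n(\cdots\tau_2(\tau_1(Z))\cdots)$. Keep a largest result $T$.
\State Return $S'=T$ if $|T|\ge u$, and $S'=\emptyset$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $0\le\ell<u\le d$, $z\ge1$, and $n\ge2(d+u)$ be integers, and let $h$ be given by~\eqref{eq:order}. There is a non-adaptive design with $h$ tests that has the following property. For every defective set $S$ with $u\le|S|\le d$ or $|S|\le g$, and every outcome vector with at most $e=\lfloor(z-1)/2\rfloor$ errors, Algorithm~\ref{alg} returns a set $S'$ with
\[
|S'\setminus S|\le g\qquad\text{and}\qquad|S\setminus S'|\le g .
\]
The algorithm is deterministic and takes time $O\big(hu\binom nu\big)$.
\end{theorem}

The hypothesis gives $n\ge2k$ and $n\ge4u$. We take the matrix of Theorem~\ref{thm:matrix} as the design, prove correctness, and then bound the running time.

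\subsubsection{Correctness}

The first lemma controls the false positives.

\begin{lemma}
\label{lem:adm}
If $W$ is admissible and $|W|\ge u$, then $|W\setminus S|\le g$.
\end{lemma}

\begin{proof}
Otherwise $W$ has a $u$-subset $X$ with at least $g+1$ non-defectives, so that $|X\cap S|\le\ell$. Choose $Y\subseteq[n]\setminus X$ of size $d-\ell$ with as many defectives as possible. Then $Y\supseteq S\setminus X$ or $Y\subseteq S$, and in both cases $|S\setminus Y|\le\ell$.

At least $z$ pools contain $X$ and avoid $Y$. Each holds at most $\ell$ defectives, so at least $z-e>e$ of them are negative. Each also holds the $u$ items of $X\subseteq W$. Hence $W$ is not admissible, a contradiction.
\end{proof}

The second lemma shows that $S$ itself is among the candidates.

\begin{lemma}
\label{lem:seed}
The sweep of some seed is exactly $S$.
\end{lemma}

\begin{proof}
Start from $S$ and apply the toggles in the reverse order $\tau_n,\dots,\tau_1$. Call the resulting admissible set $Z$. Since each toggle is its own inverse, the sweep of $Z$ is $S$.

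Only $\tau_j$ can change the membership of item $j$. So in the reverse pass each $j\in S$ is still present at its turn. It is then deleted, because deletion preserves admissibility, and it never returns. Thus $Z\cap S=\emptyset$. If $|Z|\ge u$, Lemma~\ref{lem:adm} would give $|Z|=|Z\setminus S|\le g<u$. Hence $Z$ is a seed.
\end{proof}

The set $T$ is admissible, and $|T|\ge|S|$ by Lemma~\ref{lem:seed}. If $|T|\ge u$, then $S'=T$, and Lemma~\ref{lem:adm} gives
\[
|S\setminus T|\le|T\setminus S|\le g.
\]
If $|T|<u$, then $|S|<u$, so $|S|\le g$ by hypothesis, and $S'=\emptyset$ meets both bounds.

\subsubsection{Decoding complexity}

During a sweep, store the current set $W$ as a bit vector and keep the $h$ counters $|P_i\cap W|$. Setting these up for a seed takes time $O(n+uh)$. To apply $\tau_j$, add or subtract column $j$ of $\cM$, count the negative pools whose counter is at least $u$, and undo the change if this count exceeds $e$. This takes time $O(h)$. Each seed therefore costs $O(nh)$, including the time to generate it and to update $T$.

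For $1\le i\le u$ we have $\binom{n}{i-1}\big/\binom ni=\frac{i}{n-i+1}\le\frac{u}{n-u}$. Since $n\ge4u$, the number of seeds is
\[
\sum_{i=0}^{u-1}\binom ni\le\binom nu\sum_{m\ge1}\left(\frac{u}{n-u}\right)^m=\frac{u}{n-2u}\binom nu\le\frac{2u}{n}\binom nu .
\]
The total time is thus $O\big(hu\binom nu\big)$, which completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\subsubsection{Example for Algorithm~\ref{alg}}

Let $n=6$, $d=4$, $\ell=0$, $u=2$, and $z=1$, and test all $15$ pairs. This design is $(6,4,2;1]$-disjunct. Here $n<2(d+u)$, but that condition was needed only for the two cost estimates.

Let $S=\{2,4,5,6\}$. Among the pairs with exactly one defective, suppose that the positive ones are $\{1,2\}$, $\{2,3\}$, and $\{3,4\}$. A set is admissible exactly when all its pairs are positive. The seven sweeps give the following results.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
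\hline
Seed & $\emptyset$ & $\{1\}$ & $\{2\}$ & $\{3\}$ & $\{4\}$ & $\{5\}$ & $\{6\}$\\
\hline
Result & $\{1,2\}$ & $\{2,3,4\}$ & $\{1\}$ & $\{2,4,5,6\}$ & $\{2,3\}$ & $\{2,4,6\}$ & $\{2,4,5\}$\\
\hline
\end{tabular}
\end{center}
From the empty seed, the sweep accepts the non-defective item $1$, which then blocks three defectives. From the seed $\{3\}$, item $3$ keeps item $1$ out and leaves at its own turn:
\[
\{3\}\xrightarrow{\tau_1}\{3\}\xrightarrow{\tau_2}\{2,3\}\xrightarrow{\tau_3}\{2\}\xrightarrow{\tau_4}\{2,4\}\xrightarrow{\tau_5}\{2,4,5\}\xrightarrow{\tau_6}\{2,4,5,6\}.
\]
This is the largest result, so the algorithm returns $S$.

\section{Conclusion}

For $n\ge2(d+u)$ and $u\le|S|\le d$, one reversible pass per seed yields the three decoding guarantees of~\cite{bce} at once, and the loss of accuracy in their two faster decoders is unnecessary. The number of seeds still grows like $n^{u-1}$ for fixed $u$, and we have not addressed whether it can be reduced.

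\appendix

We show that the sizes omitted from Theorem~\ref{thm:main} cannot be included. Let $g<s<u$ and $n\ge4u$, and take any design. The all-zero vector is an error-free outcome for every defective set of size $s$, because no pool then holds $u$ defectives. Let $S'$ be the decoder's answer to this vector.

If $S'$ has at most $g$ false positives with respect to some $s$-set, then $|S'|\le s+g<2u$. Some $s$-set is therefore disjoint from $S'$. When that set is the defective set, the decoder has $s>g$ false negatives. The same argument applies with any bound $b$ on the false positives once $n\ge2s+b$.

\begin{thebibliography}{99}

\bibitem{dorfman}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, 1943.

\bibitem{damaschke}
P.~Damaschke, ``Threshold group testing,'' in \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123, pp.~707--718, 2006.

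\bibitem{chenfu}
H.-B. Chen and H.-L. Fu, ``Nonadaptive algorithms for threshold group testing,'' \emph{Discrete Appl. Math.}, vol.~157, no.~7, pp.~1581--1585, 2009.

\bibitem{cfh}
H.-B. Chen, H.-L. Fu, and F.~K. Hwang, ``An upper bound of the number of tests in pooling designs for the error-tolerant complex model,'' \emph{Optim. Lett.}, vol.~2, 2008.

\bibitem{cheraghchi}
M.~Cheraghchi, ``Improved constructions for non-adaptive threshold group testing,'' \emph{Algorithmica}, vol.~67, 2013. arXiv:1002.2244.

\bibitem{bce}
T.~V. Bui, M.~Cheraghchi, and I.~Echizen, ``Improved non-adaptive algorithms for threshold group testing with a gap,'' arXiv:2001.01008, 2020.

\bibitem{bcv}
T.~V. Bui, Y.~M. Chee, and V.~K. Vu, ``Efficient designs for threshold group testing without gap,'' arXiv:2405.05827, 2024.

\bibitem{coja}
A.~Coja-Oghlan, R.~van~der Hofstad, L.~Krieg, N.~M\"uller, C.~Riddlesden, and O.~Scheftelowitsch, ``Algorithms for threshold group testing,'' arXiv:2606.27127, 2026.

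\bibitem{cf}
P.~J. Cameron and D.~G. Fon-Der-Flaass, ``Orbits of antichains revisited,'' \emph{European J. Combin.}, vol.~16, 1995.

\bibitem{striker}
J.~Striker, ``Rowmotion and generalized toggle groups,'' \emph{Discrete Math. Theor. Comput. Sci.}, vol.~20, 2018. arXiv:1601.03710.

\bibitem{ehs}
P.~Erd\H{o}s, M.~Herzog, and J.~Sch\"onheim, ``An extremal problem on the set of noncoprime divisors of a number,'' \emph{Israel J. Math.}, vol.~8, 1970.

\bibitem{berge}
C.~Berge, ``A theorem related to the Chv\'atal conjecture,'' in \emph{Proc. Fifth British Combinatorial Conference}, 1976.

\bibitem{fk}
P.~Frankl and A.~Kupavskii, ``Perfect matchings in down-sets,'' arXiv:2201.03865, 2022.

\bibitem{sauer}
N.~Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~13, 1972.

\bibitem{shelah}
S.~Shelah, ``A combinatorial problem; stability and order for models and theories in infinitary languages,'' \emph{Pacific J. Math.}, vol.~41, 1972.

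\bibitem{st}
R.~H. Sloan and G.~Tur\'an, ``Learning from incomplete boundary queries using split graphs and hypergraphs,'' in \emph{Proc. EuroCOLT}, LNCS 1208, pp.~38--50, 1997.

\bibitem{sw}
D.~R. Stinson and R.~Wei, ``Generalized cover-free families,'' \emph{Discrete Math.}, vol.~279, 2004.

\bibitem{ks}
W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, 1964.

\end{thebibliography}

\end{document}
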